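\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mdframed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\TV}{\mathrm{TV}}

\title{Shuffle-Private and Pan-Private PAC Learners\\ Beyond Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct concept classes that are PAC learnable from a constant number of examples under pan-privacy and in one round of the robust shuffle model, while every local learner and every pure differentially private central learner needs $\Omega(\log|\X|/\log\log|\X|)$ examples, where $\X$ is the domain. To our knowledge this is the first such separation for improper learning, and the gap to pure privacy is optimal up to the $\log\log|\X|$ factor. We also show that every additional round of shuffling makes new classes learnable: for each fixed $r\ge2$, there are classes that need $O(1)$ users with $r$ rounds and a number superpolynomial in $\log|\X|$ with $r-1$ rounds. All our classes have VC and Littlestone dimension at most 2, which is the smallest possible.
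\end{abstract}

\section{Introduction}
Training examples often belong to people who do not want them disclosed. Private learning, defined by Kasiviswanathan et al.~\cite{KLNRS}, asks for a PAC learner~\cite{Valiant} that meets the following requirement.

\begin{definition}[Differential Privacy~\cite{DMNS}]
A randomized map $M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing in one record. The guarantee is pure if $\delta=0$ and approximate otherwise.
\end{definition}

When a trusted curator holds the data (the \emph{central} model), we know which classes can be learned from a number of examples that does not grow with the domain. Under pure privacy they are the classes of bounded representation dimension~\cite{BNSrep}. Under approximate privacy they are the classes of bounded Littlestone dimension~\cite{ALMM,BLM}. Feldman and Xiao~\cite{FX} showed that the second collection is strictly larger, using lines in a finite plane. Their learner combines raw examples of different people to find the line.

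In the \emph{local} model, where nobody is trusted, this advantage of approximate privacy disappears~\cite{BNSheavy}. The learnable classes are again those of bounded representation dimension. One round suffices for them, since one can draw a bounded list of hypotheses and test each by randomized response.

Two intermediate models are \emph{pan-privacy}~\cite{DNPRY,AJM}, where the memory of a streaming algorithm may be exposed once, and the \emph{robust shuffle} model~\cite{CSUZZ,EFMRTT,BCJM}, where messages are anonymous and many users may drop out. Balcer and Cheu~\cite{BC} gave estimation problems on which shuffling beats the local model by an unbounded factor. In these problems one must name a frequent item. An improper learner has no such duty: for point functions, a short hash of the point already gives a good classifier. For learning, Cheu and Ullman~\cite{CU} noted the lack of evidence that either model escapes the severe limitations of the local model. They and Nissim and Yan~\cite{NY} proved exponential lower bounds for parities. These works leave the following question unanswered.

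\begin{mdframed}
Can a pan-private or robust shuffle learner, with a sample size independent of the domain, learn anything that a local learner or a pure private learner cannot?
\end{mdframed}

We show that it can. In fact there is an infinite hierarchy between pure and approximate private learnability, indexed by the number of rounds of shuffling.

\subsection{Our Result}
The upper bounds hold for all $\alpha,\beta,\delta\in(0,1/2)$ and $\varepsilon\in(0,1]$. In the lower bounds, the learner may be improper, it has $n$ examples, and its privacy parameters satisfy $\varepsilon\le1$ and $\delta\le1/(100n)$.

\begin{theorem}[Separation from Pure and Local Privacy]\label{thm:sep}
There are classes $\C$ of Littlestone dimension at most 2, over arbitrarily large finite domains $\X$, with the following properties.
\begin{enumerate}
\item A one-round robust shuffle protocol and a pan-private algorithm each $(\alpha,\beta)$-PAC learn $\C$ with $(\varepsilon,\delta)$-privacy from
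$$n=O\left(\frac{1}{\alpha\varepsilon}\log\frac1{\alpha\beta}\log\frac1{\alpha\beta\delta}\right)$$
examples.
\item Every pure private central learner, and every approximate local learner with any amount of interaction, needs $\Omega(\log|\X|/\log\log|\X|)$ examples to $(1/4,1/4)$-PAC learn $\C$.
\end{enumerate}
\end{theorem}

A class learnable from $O(1)$ examples has bounded VC dimension, hence $|\X|^{O(1)}$ concepts, hence a pure private learner with $O(\log|\X|)$ examples~\cite{KLNRS}. So the gap to pure privacy cannot be increased by more than a factor $O(\log\log|\X|)$.

\begin{theorem}[Hierarchy of Rounds]\label{thm:rounds}
For every $r\ge2$ and every $k\ge64$ divisible by 16, there is a class $\C_{r,k}$ of Littlestone dimension at most 2, with $\log|\X|\le(6k)^{r+1}$, that has the following properties.
\begin{enumerate}
\item An $r$-round robust shuffle protocol and a pan-private algorithm each $(\alpha,\beta)$-PAC learn $\C_{r,k}$ with $(\varepsilon,\delta)$-privacy from
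$$n=O\left(\frac{r}{\alpha\varepsilon}\log\frac r{\alpha\beta}\log\frac r{\alpha\beta\delta}\right)$$
examples. An $r$-round local protocol does so from $\tilde O(r\log|\X|/(\alpha\varepsilon)^2)$ examples.
\item Every robust shuffle or local protocol with $r-1$ rounds needs $n\ge 2^{k/32}/(40r)$ users to $(\frac1{1000r},\frac1{10})$-PAC learn $\C_{r,k}$.
\item If $2^{k/32}\ge25r^2$, every pan-private $(\frac1{10},\frac1{10})$-PAC learner for $\C_{r,k}$ needs $n\ge r$.
\end{enumerate}
\end{theorem}

For fixed $r$, removing one round raises the cost from a constant to $\exp(\Omega((\log|\X|)^{1/(r+1)}))$. A central learner handles all the classes $\C_{r,k}$ with a sample size independent of $r$ and $k$~\cite{BLM,MY}. So by item 3, pan-private learnability is also strictly weaker than central learnability. Observation~\ref{obs:vc1} shows that at VC dimension 1 all these models learn the same classes.

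Our results concern sample complexity only. The shuffle and pan-private learners keep a counter for every point of the domain and are not computationally efficient.

\subsection{Other Related Works}
\paragraph{Classes with VC Dimension 1} Yan's central learner~\cite{Yan} uses $\tilde O(\log^*d)$ examples for any class of VC dimension 1 and Littlestone dimension $d$. It builds on the tree structure found by Ben-David~\cite{BD} and on the choosing mechanism of Beimel et al.~\cite{BNSchoose}. For general classes, Moran and Yan~\cite{MY} give a bound of $\tilde O(d)$, and Stemmer and Tsfadia~\cite{ST} show that a polynomial in $\log^*d$ is already impossible at VC dimension 2.

\paragraph{Rounds of Interaction} In the local model, masked parities separate one round from two under the uniform distribution~\cite{KLNRS}. Daniely and Feldman~\cite{DF} separate non-interactive from interactive distribution-free learning. Joseph et al.~\cite{JMR} obtain a round hierarchy from pointer chasing, which is not a PAC learning problem and which one round of shuffling solves~\cite{BC}. Theorem~\ref{thm:rounds} gives a hierarchy for distribution-free PAC learning in both models. As in~\cite{ABGIP}, each round uses fresh users. If the same users may speak again and a majority is honest, two rounds of shuffling can simulate a curator~\cite{BHNS}.

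\subsection{Overview of Technique}
\subsubsection{The Learner}
In~\cite{Yan}, the target is a path in a tree, and each block of examples determines an initial part of this path. The learner first finds an \emph{address}, namely a depth, that many blocks reach. All of these blocks agree on the \emph{value} at that address, namely the node. The choosing mechanism can therefore publish the value, however many bits it has. Our learner has two similar steps, applied to a different structure.

\paragraph{Step 1: find addresses that many users determine.} Depths form a chain, so a private median is needed to find a good one, and its cost grows with the chain. Our classes instead use Shamir's secret sharing~\cite{Shamir}. The target is a polynomial of degree at most $k$, the addresses are $4k$ evaluation points, and a positive example holds $k$ of the values. Unless one example dominates the distribution, at least $5k/4$ addresses are each held by many users. So a random address is good with constant probability.

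\paragraph{Step 2: choose the values.} Here a single user determines a value, so no blocks have to be formed, and the choosing step needs no curator. The few published values are far from identifying the target. But a test point brings $k$ values of its own, so one published value completes its polynomial and the others check it.

For the hierarchy we use $r$ polynomials. The values of each are masked by a pad computed from the previous one, in the spirit of masked parities~\cite{KLNRS}. Each round removes one mask.

\subsubsection{Example}
Let $p$ be quadratic, and let the three positive examples hold $(p(1),p(2))$, $(p(3),p(4))$ and $(p(5),p(6))$. Each also holds a check bit computed from $p$, and flipping this bit gives a negative example. Two values do not determine $p$, so a hypothesis needs outside help to test the bit. If the first two examples are frequent, then $p(1)$ and $p(3)$ can be published. The value $p(3)$ completes the first example, and $p(1)$ completes the other two.

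\subsubsection{The Lower Bounds}
Up to an error $\delta$, a private channel applied to one random example depends on the distribution only through the mean of a bounded vector-valued function. We show that no such mean distinguishes a pad from a random string, unless the function depends on the polynomial behind the pad. So each round uncovers at most one polynomial. We then apply the hybrid argument of Cheu and Ullman~\cite{CU}, with a reference distribution that changes from round to round. For the shuffle model we dilute the data with dummy examples, as in~\cite{BCJM,CU,NY}.

\section{Notations}
We identify concepts and hypotheses with subsets of the finite domain $\X$. Logarithms are to base 2, $[m]=\{1,\dots,m\}$, and $\TV$ is total variation distance. For a distribution $\D$ and a function $\Phi$ with values in a real Hilbert space, $\D\Phi=\E_{z\sim\D}\Phi(z)$. We call $\Phi$ \emph{bounded} if $\|\Phi(z)\|\le1$ for all $z$. For a polynomial $p$, $p|_J$ is the list of its values on the set $J$.

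\section{Preliminary}
\subsection{Learning theory}
\begin{definition}[PAC Learning~\cite{Valiant}]
For a distribution $\D$ on labeled examples, $\err_\D(h)$ is the probability that $h$ mislabels a draw from $\D$. An algorithm $(\alpha,\beta)$-PAC learns $\C$ if, for every $\D$ labeled by a concept of $\C$, it maps $n$ independent draws to a hypothesis $h\subseteq\X$ with $\Pr[\err_\D(h)\le\alpha]\ge1-\beta$.
\end{definition}

The Littlestone dimension of $\C$ is the best worst-case mistake bound of a deterministic online learner~\cite{Littlestone}. It is at least the VC dimension.

\subsection{Differential privacy}
Each user holds one example. We use post-processing and basic composition freely.

\begin{definition}[Pan-Privacy~\cite{DNPRY,AJM}]
A streaming algorithm reads the examples once, updating a state after each. It is $(\varepsilon,\delta)$-pan-private if, for every $t$, the pair consisting of the state at time $t$ and the final output is $(\varepsilon,\delta)$-differentially private.
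\end{definition}

\begin{definition}[Robust Shuffle Protocol~\cite{BCJM}]
An $r$-round protocol splits the users in advance into at most $r$ batches. In each round, the public randomness and the transcript determine a randomizer. Each of the $b$ users in the current batch applies it to obtain a multiset of messages, and the union of these multisets is appended to the transcript. The output is computed from the transcript. The protocol is $(\varepsilon,\delta)$-private if, for every such randomizer and every integer $b'\in[b/2,b]$, the union of the messages of $b'$ users is $(\varepsilon,\delta)$-differentially private.
\end{definition}

\begin{definition}[Local Protocol~\cite{KLNRS}]
Users write messages on a public transcript. Each message depends on the transcript and on the writer's own example and coins. The protocol is $(\varepsilon,\delta)$-private if the transcript is. In an $r$-round local protocol there are at most $r$ fixed batches, and each user speaks once, through an $(\varepsilon,\delta)$-private randomizer determined by public randomness and the earlier rounds.
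\end{definition}

\subsection{Character sums}
\begin{fact}[Weil's Bound, {\cite[Theorem 5.38]{LN}}]\label{fact:weil}
Let $\F$ be a field with $q=2^w$ elements and trace $\mathrm{Tr}:\F\to\{0,1\}$. If $f\in\F[u]$ has odd degree $e$, then $|\E_{u\in\F}(-1)^{\mathrm{Tr}f(u)}|\le(e-1)/\sqrt q$.
\end{fact}

\section{Structure of the Classes}
Let $k\ge64$ be divisible by 16 and let $N=2^{k/16}$. We call the elements of $[4k]$ \emph{addresses}. Fix sets $J_1,\dots,J_N\subseteq[4k]$ of size $k$ such that
\begin{equation}\label{eq:design}
|J_i\cup J_{i'}|\ge3k/2\qquad\text{for all }i\ne i'.
\end{equation}
To obtain them, split $[4k]$ into $k$ groups of four and let each $J_i$ take a random element of each group. By Hoeffding's inequality, a pair violates (\ref{eq:design}) with probability at most $e^{-k/8}<N^{-2}$.

Let $\F_1,\dots,\F_r$ be finite fields of characteristic 2, each with more than $4k$ elements (the subscript is an index, not the size). In each field, identify the addresses with distinct nonzero elements. Put $Y_\ell=\F_{\ell+1}^k$ for $\ell<r$ and $Y_r=\{0,1\}$, viewed as additive groups. A \emph{pad} at level $\ell$ is any function $\pad_\ell(i,p)\in Y_\ell$ of an index $i\in[N]$ and a polynomial $p$ over $\F_\ell$ of degree at most $k$.

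\begin{definition}[Share Class]
The domain of a share class with $r$ levels is
$$\X=\{\bot\}\cup\left([N]\times\F_1^k\times\dots\times\F_r^k\times\{0,1\}\right).$$
A concept $c$ is given by polynomials $p_1,\dots,p_r$ of degree at most $k$ over $\F_1,\dots,\F_r$. It consists of the $N$ points $x_i(c)=(i,y_1,\dots,y_{r+1})$, where
$$y_1=p_1|_{J_i},\qquad y_\ell=p_\ell|_{J_i}+\pad_{\ell-1}(i,p_{\ell-1})\quad(2\le\ell\le r),\qquad y_{r+1}=\pad_r(i,p_r).$$
\end{definition}

No concept contains $\bot$. We call $z_*=(\bot,0)$ the \emph{dummy} example.

\begin{lemma}\label{lem:ldim}
Every share class has Littlestone dimension at most 2.
\end{lemma}
\begin{proof}
By (\ref{eq:design}), two distinct points of $c$ give more than $k$ values of $p_1$, so they determine $p_1$. Removing the pads then gives more than $k$ values of $p_2$, and so on. Thus two points determine $c$. An online learner can predict 0 on all unseen points until it has made two mistakes, and then it knows $c$.
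\end{proof}

\subsection{Why Dimension 2 Is Needed}
A bounded central sample complexity forces a bounded Littlestone dimension~\cite{ALMM}. The next observation therefore rules out a separation between bounded and unbounded sample size at VC dimension 1.

\begin{observation}\label{obs:vc1}
A class with VC dimension 1 and Littlestone dimension $d$ has a one-round pure local learner whose sample size depends only on $d,\alpha,\beta,\varepsilon$.
\end{observation}
\begin{proof}
Replace each concept by its symmetric difference with one fixed concept, and identify points that no resulting concept separates. By~\cite[Sections 4 and 5]{Yan}, every concept is now a path with at most $H=2^{d+1}$ points. Hash the points uniformly into $B=\lceil4H/(\alpha\beta)\rceil$ buckets. The union of the buckets that meet the target has expected error at most $H/B$, so its error is at most $\alpha/2$ with probability at least $1-\beta/2$. There are at most $(B+1)^H$ unions of at most $H$ buckets. Estimate all their errors to within $\alpha/4$ by randomized response on disjoint groups of users, and output the best.
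\end{proof}

\section{The Learner}
\subsection{Choosing without a Curator}
The following replaces the choosing mechanism. One-sided noise for histograms is due to Balcer and Cheu~\cite{BC}, and negative binomial noise for shuffling is due to Ghazi et al.~\cite{GKMP}.

\begin{lemma}\label{lem:choose}
Let $U$ be finite, $\varepsilon_0\in(0,1]$ and $\theta,\beta_0,\delta_0\in(0,1/2)$. Each of $b$ users submits an item of $U$ or abstains. There is an $(\varepsilon_0,\delta_0)$-private procedure \textsf{Choose} with the following guarantee on i.i.d.\ submissions. With probability at least $1-\beta_0$, it lists every item of probability at least $\theta$ and no item of probability zero. Under pan-privacy and in one round of robust shuffling, it needs $b=O(\frac1{\theta\varepsilon_0}\log\frac1{\theta\beta_0\delta_0})$. In one local round, it needs $b=O(\log(|U|/\beta_0)/(\theta\varepsilon_0)^2)$.
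\end{lemma}
\begin{proof}
Let $\kappa=\varepsilon_0/16$ and $\rho=\lceil8\ln(2/\delta_0)\rceil$. Let $Z$ be a sum of $\rho$ independent copies of a variable $G$ with $\Pr[G\ge g]=e^{-\kappa g}$ for $g=0,1,\dots$. For $z\ge1$,
$$\frac{\Pr[Z=z]}{\Pr[Z=z-1]}=e^{-\kappa}\,\frac{z+\rho-1}{z}\in[e^{-\kappa},e^{\rho/z}].$$
Since $\Pr[G\ge1/(2\kappa)]\ge1/2$, Hoeffding's inequality gives $\Pr[Z<\rho/(8\kappa)]\le e^{-\rho/8}\le\delta_0/2$. So $Z$ and $Z+1$ are $(\varepsilon_0/2,\delta_0/2)$-indistinguishable. Changing one submission changes at most two counts, each by one. Hence subtracting an independent copy of $Z$ from every count is $(\varepsilon_0,\delta_0)$-private.

\textsf{Choose} subtracts \emph{two} independent copies of $Z$ from the count of each item and lists the items whose result is positive. An item that nobody submitted is never listed. An item of probability at least $\theta$ has count below $b\theta/2$ with probability at most $e^{-b\theta/8}$. As $\E e^{\kappa G/2}\le2$, its noise reaches $b\theta/2$ with probability at most $4^\rho e^{-\kappa b\theta/4}$. A union bound over the at most $1/\theta$ such items gives the stated $b$.

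Under pan-privacy, subtract one copy before reading the stream and the other when producing the list. If the state is exposed after the changed record, it is private by the first copy, and the list is post-processing. If it is exposed earlier, it does not depend on that record, and given the state the list is private by the second copy.

In the shuffle model, $Z$ is negative binomial with shape $\rho$, and shapes add under independent sums. For each $u\in U$, each user sends $\mathbf 1[\text{the user did not submit }u]+Z'$ copies of $u$, where $Z'$ is fresh noise of shape $2\rho/b$. Then $b$ minus the number of copies of $u$ is the desired noisy count. The noise of any $b'\ge b/2$ users is $Z$ plus an independent variable, so the protocol is robustly private.

In the local model, the frequency oracle of~\cite{BS} estimates all frequencies to within $O(\sqrt{\log(|U|/\beta_0)/b}/\varepsilon_0)$ with probability $1-\beta_0/2$. The sampling error obeys the same bound. List the items whose estimate is at least $\theta/2$.
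\end{proof}

\subsection{The Algorithm}
\begin{mdframed}
\textbf{Algorithm 1: \textsf{ShareLearner}}

\noindent\textbf{Parameter:} $\theta=\alpha/256$ and $s=\lceil K\log\frac r{\alpha\beta}\rceil$ for a large absolute constant $K$. Every call to \textsf{Choose} uses $\theta$, $\varepsilon_0=\frac{\varepsilon}{s+1}$, $\delta_0=\frac{\delta}{s+1}$ and $\beta_0=\frac{\beta}{4r(s+1)}$.

\noindent\textbf{Inputs:} $r$ batches of $b$ users, with $b$ as in Lemma~\ref{lem:choose}.

\noindent\textbf{Operation:}
\begin{enumerate}
\item Publicly draw independent uniform addresses $j_1,\dots,j_s$.
\item For $\ell=1,\dots,r$, run $s$ parallel copies of \textsf{Choose} with $U=\F_\ell$ on batch $\ell$.
\begin{enumerate}
\item A user is \emph{ready} if it holds a point $(i,y_1,\dots,y_{r+1})$ with label 1 and, for each $m<\ell$, a value of level $m$ has been published at an address outside $J_i$.
\item A ready user sets $u_1=y_1$. For $m=1,\dots,\ell-1$, it interpolates $\hat p_m$ from the values $u_m$ on $J_i$ and the first such published value, and sets $u_{m+1}=y_{m+1}-\pad_m(i,\hat p_m)$.
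\item In copy $t$, a ready user with $j_t\in J_i$ submits the entry of $u_\ell$ at $j_t$. All other users abstain.
\item If copy $t$ returns a nonempty list, publish its first item $v_{\ell,t}$ as the value of level $\ell$ at $j_t$.
\end{enumerate}
\item In round 1, run one more copy with $U=\X$, to which the users with label 1 submit their points. Let $L$ be its list.
\item Let $W$ be the set of $t$ for which $v_{1,t},\dots,v_{r,t}$ were all published. If $|W|<9s/32$, output $L$. Otherwise output the union of $L$ and all concepts $(p'_1,\dots,p'_r)$ with $p'_\ell(j_t)=v_{\ell,t}$ for all $\ell\in[r]$ and $t\in W$.
\end{enumerate}
\end{mdframed}

\subsection{Analysis}
\subsubsection{Privacy}
\begin{lemma}
\textsf{ShareLearner} is $(\varepsilon,\delta)$-private in each of the three models of Lemma~\ref{lem:choose}.
\end{lemma}
\begin{proof}
Given the earlier rounds, a user's submissions depend only on its own example. They go to at most $s+1$ independent copies of \textsf{Choose}, whose messages are tagged with the number of the copy. So each round is $(\varepsilon,\delta)$-private by composition. This settles the shuffle and local models.

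Under pan-privacy, the state consists of the addresses, the earlier lists and the current counters. Consider the batch of the changed record, and condition on everything before it. The adversary's view is a post-processing of the lists of this batch, together with its counters at one time if the exposure falls inside the batch. This pair is private by Lemma~\ref{lem:choose} and composition.
\end{proof}

\subsubsection{Accuracy}
Fix a target $c=(p_1,\dots,p_r)$ and a distribution $\D$ labeled by $c$. Let $\mathcal E$ be the event that all calls to \textsf{Choose} meet their guarantee. Given the past, the submissions in a round are i.i.d., so $\Pr[\mathcal E]\ge1-\beta/4$. On $\mathcal E$ we have $L\subseteq c$. By induction on $\ell$, every ready user decodes correctly, and every published value satisfies $v_{\ell,t}=p_\ell(j_t)$.

Let $\mu(i)$ be the probability of the point $x_i(c)$. Call an address $j$ \emph{heavy} if $\sum_{i:j\in J_i}\mu(i)\ge2\theta$.

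\begin{claim}\label{cl:heavy}
Either some $i^*$ has $\sum_{i\ne i^*}\mu(i)<\alpha/4$, or at least $5k/4$ addresses are heavy.
\end{claim}
\begin{proof}
Suppose the first alternative fails. Let $i^*$ be the least index such that $A=\{1,\dots,i^*\}$ has $\mu(A)\ge\alpha/8$. Then $B=[N]\setminus A$ also has $\mu(B)\ge\alpha/8$. Draw $i$ from $\mu$ conditioned on $A$ and $i'$ from $\mu$ conditioned on $B$. An address that is not heavy lies in $J_i\cup J_{i'}$ with probability at most $2\theta/(\alpha/8)=1/16$. By (\ref{eq:design}),
$$3k/2\le\E|J_i\cup J_{i'}|\le\#\{\text{heavy addresses}\}+4k/16.\qedhere$$
\end{proof}

\begin{claim}\label{cl:fn}
Outside an event of probability $\beta/2$ over the addresses, on $\mathcal E$ the output $h$ satisfies $\D(c\setminus h)\le\alpha/2$.
\end{claim}
\begin{proof}
In the first case of Claim~\ref{cl:heavy}, either $x_{i^*}(c)\in L$ or $\mu(i^*)<\theta$. So $\D(c\setminus h)\le\alpha/4+\theta\le\alpha/2$.

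In the second case, call $i$ \emph{served} if some $j_t$ is heavy and lies outside $J_i$. At least $k/4$ addresses qualify, so $i$ is unserved with probability at most $e^{-s/16}$. By Markov's inequality, the unserved indices have total mass at most $\theta$, except with probability $e^{-s/16}/\theta\le\beta/4$. Each $j_t$ is heavy with probability at least $10/32$. So at least $9s/32$ of them are heavy, except with probability $e^{-s/512}\le\beta/4$.

Assume both events. We show by induction on $\ell$ that $v_{\ell,t}$ is published whenever $j_t$ is heavy. If this holds below level $\ell$, every positive user with a served index is ready in round $\ell$. For heavy $j_t$, the item $p_\ell(j_t)$ is then submitted with probability at least $2\theta-\theta=\theta$, and so it is published. Thus $|W|\ge9s/32$, and $c$ is one of the concepts in the output union.
\end{proof}

\begin{claim}\label{cl:fp}
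Outside an event of probability $\beta/4$ over the addresses, on $\mathcal E$ the output $h$ satisfies $\D(h\setminus c)\le\alpha/2$.
\end{claim}
\begin{proof}
Fix $x=(i,y_1,\dots,y_{r+1})\notin c$. For $\ell\le r$, let $e_\ell$ be $y_\ell$ minus the corresponding component of $x_i(c)$. Call $x$ \emph{bad} if, for some $\ell$, there is a nonzero polynomial $g$ over $\F_\ell$ of degree at most $k$ such that $g|_{J_i}=e_\ell$ and $g(j_t)=0$ for at least $9s/32$ positions $t$. For fixed $x$ and $c$, this depends only on the addresses.

Suppose that $\mathcal E$ holds and $x\in h$. Then $|W|\ge9s/32$, and $x$ lies in a concept $(p'_1,\dots,p'_r)\ne c$ of the output union. Let $\ell$ be the first level with $p'_\ell\ne p_\ell$. Both concepts put the same pad, if any, on component $\ell$. So $g=p'_\ell-p_\ell$ equals $e_\ell$ on $J_i$, and it vanishes at $j_t$ for all $t\in W$. Hence $x$ is bad.

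We now bound the probability that $x$ is bad at a given level. One possibility is that all the vanishing positions have $j_t\in J_i$. This requires $9s/32$ of the addresses to fall in a fixed set of density $1/4$. Otherwise $g(j_t)=0$ for some $t$ with $j_t\notin J_i$. Given $t$ and $j_t$, this determines $g$. If $g\neq0$, its roots have density at most $1/4$ among the addresses, and $9s/32-1$ of the other $s-1$ addresses must be roots. For $s\ge64$, Hoeffding's inequality bounds each of these $s+1$ possibilities by $e^{-s/2048}$.

So the expected mass of the bad points is at most $r(s+1)e^{-s/2048}\le\alpha\beta/8$. On $\mathcal E$ we also have $\bot\notin h$. Markov's inequality finishes the proof.
\end{proof}

A union bound, with $n=rb$, gives the following. It proves item 1 of Theorems~\ref{thm:sep} and~\ref{thm:rounds} for every choice of fields and pads.

\begin{theorem}\label{thm:upper}
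Every share class with $r$ levels is $(\alpha,\beta)$-PAC learned with $(\varepsilon,\delta)$-privacy from $O(\frac r{\alpha\varepsilon}\log\frac r{\alpha\beta}\log\frac r{\alpha\beta\delta})$ examples, both under pan-privacy and in $r$ rounds of robust shuffling. In $r$ local rounds, $\tilde O(r\log|\X|/(\alpha\varepsilon)^2)$ examples suffice.
\end{theorem}

\section{Lower Bounds}
In this section the polynomials of the target $c$ are independent and uniform. The hard distribution $\D_c$ draws a uniform $i\in[N]$ and forms $x_i(c)$. With probability $1/2$ it outputs this point with label 1. Otherwise it flips the last bit and outputs the result with label 0. These labels agree with $c$.

\subsection{Pure and Local Learners}
\begin{lemma}\label{lem:packing}
Suppose that $\Pr_c[\err_{\D_c}(h)\le1/4]\le\zeta$ for every $h\subseteq\X$. Then every pure central learner and every local learner needs $n\ge\log_6\frac1{2\zeta}$ examples to $(1/4,1/4)$-PAC learn the class.
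\end{lemma}
\begin{proof}
Let $\nu$ be the law of the output on $n$ dummy examples. We claim that for every dataset $S=(z_1,\dots,z_n)$ and every event $E$,
\begin{equation}\label{eq:dom}
\Pr_S[\text{output}\in E]\le6^n\nu(E)+2n\delta.
\end{equation}
For a pure learner this is group privacy. In a local protocol, the probability (or density) of a transcript $\tau$ factors as $f_0(\tau)\prod_t f_t(z_t,\tau)$. Let $B_t=\{\tau:f_t(z_t,\tau)>6f_t(z_*,\tau)\}$. Replacing $z_t$ by $z_*$ divides the probability of $B_t$ by at least 6. Privacy gives $\Pr_S[B_t]\le\frac e6\Pr_S[B_t]+\delta$, so $\Pr_S[B_t]\le2\delta$. A transcript outside all the $B_t$ is at most $6^n$ times as likely under $S$ as under the dummy dataset. This proves (\ref{eq:dom}).

Take $E=\{h:\err_{\D_c}(h)\le1/4\}$ and average over $c$ and $S\sim\D_c^n$. We get $3/4\le6^n\zeta+1/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
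Take $r=1$ and $q=|\F_1|=2^N$, and let the bits $\pad_1(i,p)$ be independent and uniform. Fix $h$. For each of the $q^{k+1}$ polynomials, $\err_{\D_c}(h)$ is an average of $N$ independent variables in $[0,1]$ with mean $1/2$. So it is at most $1/4$ with probability at most $e^{-N/8}$, independently for different polynomials. By the Chernoff bound, the number of such polynomials reaches $T=6q^{k+1}e^{-N/8}$ with probability at most $2^{-T}$.

There are $2^{|\X|}$ hypotheses, and $|\X|\le3Nq^k=3N2^{-N}q^{k+1}<T$. So some pad satisfies the assumption of Lemma~\ref{lem:packing} with $\zeta=6e^{-N/8}$, which gives $n=\Omega(N)$. Since $\log|\X|=\Theta(kN)=\Theta(N\log N)$, this is item 2. Lemma~\ref{lem:ldim} and Theorem~\ref{thm:upper} give the rest.
\end{proof}

\subsection{Learners with Too Few Rounds}
\subsubsection{Additional Definitions and Notations}
Let $\C_{r,k}$ be the share class with $|\F_\ell|=2^{w_\ell}$, where $w_\ell=(6k)^{r-\ell+1}$, and
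$$\pad_\ell(i,p)=\pi_\ell\left(p(0)^{2i+1}\right).$$
Here $\pi_\ell:\F_\ell\to Y_\ell$ is a fixed additive surjection. It exists because $|Y_\ell|\le2^{w_\ell/6}$. We have $\log|\X|\le2+k/16+k\sum_\ell w_\ell\le(6k)^{r+1}$. Also $2N^2\le2^{w_\ell/3}$, so
\begin{equation}\label{eq:size}
|Y_\ell|\cdot 2N/\sqrt{|\F_\ell|}\le1/N.
\end{equation}

For $1\le\ell\le r+1$, define $\D_c^\ell$ like $\D_c$, except that the components $y_{\ell+1},\dots,y_{r+1}$ of $x_i(c)$ are first replaced by independent uniform ones. Then $\D_c^{r+1}=\D_c$. For $\ell\le r$, the distribution $\D_c^\ell$ depends only on $p_1,\dots,p_\ell$. Under $\D_c^r$, the label is a fair bit independent of the point.

\subsubsection{One Step Uncovers One Level}
\begin{lemma}\label{lem:pad}
Let $m\in[r]$. Fix a bounded function $\Phi$ on labeled examples and all the polynomials except $p_m$. Then $\E_{p_m}\|\D_c^{m+1}\Phi-\D_c^m\Phi\|^2\le5/N$.
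\end{lemma}
\begin{proof}
Write $p,\F,Y,\pi,\pad$ for the objects of level $m$. Given the index $i$, an example from $\D_c^{m+1}$ depends on $p$ only through $u=p|_{J_i}$ and $y=\pad(i,p)$. Let $\Phi_i(u,y)$ be the mean of $\Phi$ over the remaining randomness, defined for all $u\in\F^k$ and $y\in Y$. Replacing $y$ by a uniform element gives $\D_c^m$. Put $\Psi_i(u,y)=\Phi_i(u,y)-\E_{y'}\Phi_i(u,y')$. The vector in the lemma is $\frac1N\sum_iV_i$, where $V_i=\Psi_i(p|_{J_i},\pad(i,p))$. Since $\|V_i\|\le2$, it suffices to show that $|\E\langle V_i,V_{i'}\rangle|\le1/N$ for $i\ne i'$.

Let $g$ and $g'$ be the polynomials of degree $k$ that vanish on $J_i$ and $J_{i'}$ respectively, with $g(0)=g'(0)=1$. Generate $p$ as $p_0+ag+a'g'$, where the polynomial $p_0$ and the elements $a,a'\in\F$ are independent and uniform. Fix $p_0$. Now $p|_{J_i}$ depends only on $a'$, $p|_{J_{i'}}$ depends only on $a$, and $p(0)=p_0(0)+a+a'$. Expand in the nontrivial characters of $Y$, which take the values $\pm1$:
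$$\Psi_i(p|_{J_i},y)=\sum_\chi A_\chi(a')\chi(y),\qquad\Psi_{i'}(p|_{J_{i'}},y)=\sum_{\chi'}B_{\chi'}(a)\chi'(y).$$
Write $\|A\|_2^2=\E_a\|A(a)\|^2$. Parseval's identity gives $\sum_\chi\|A_\chi\|_2^2\le1$, so $\sum_\chi\|A_\chi\|_2\le\sqrt{|Y|}$. The same holds for $B$.

The pair $(\chi,\chi')$ contributes $\E_{a,a'}[\langle A_\chi(a'),B_{\chi'}(a)\rangle\,G(p_0(0)+a+a')]$ to $\E\langle V_i,V_{i'}\rangle$, where
$$G(v)=\chi(\pi(v^{2i+1}))\,\chi'(\pi(v^{2i'+1}))=(-1)^{\mathrm{Tr}(\xi v^{2i+1}+\xi'v^{2i'+1})}.$$
Here $\xi,\xi'\ne0$ because $\pi$ is onto. After any linear term is added, the polynomial inside the trace still has odd degree at most $2N+1$. By Fact~\ref{fact:weil}, all Fourier coefficients of $G$ are at most $2N/\sqrt{|\F|}$ in absolute value. Expanding $G$ in the additive characters $\psi$ of $\F$, the contribution is at most
$$\sum_\psi|\hat G(\psi)|\,\|\hat A_\chi(\psi)\|\,\|\hat B_{\chi'}(\psi)\|\le\frac{2N}{\sqrt{|\F|}}\,\|A_\chi\|_2\|B_{\chi'}\|_2$$
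in absolute value. Sum over $\chi,\chi'$ and apply (\ref{eq:size}).
\end{proof}

Let $\eta=\delta+6r/\sqrt N$. For a randomized map $M$ on single examples, let $M(\D)$ be the law of its output on a draw from $\D$.

\begin{corollary}\label{cor:step}
Let $\ell\in[r]$. Fix $p_1,\dots,p_{\ell-1}$ and a $(1,\delta)$-private map $M$ on single examples. Over uniform $p_\ell,\dots,p_r$, we have $\E\,\TV(M(\D_c),M(\D_c^\ell))\le\eta$.
\end{corollary}
\begin{proof}
Let $\nu_z$ be the law of $M(z)$ and let $\nu=\nu_{z_*}$. By privacy, the measure $\min(\nu_z,3\nu)$ has mass at least $1-\delta$. Its density $f_z$ with respect to $\nu$ lies in $[0,3]$ and has integral at most 1. So $\Phi(z)=f_z/2$ is a bounded function into $L^2(\nu)$. For every event $E$ and all distributions $\D,\D'$,
$$M(\D)(E)-M(\D')(E)\le\delta+2\int_E(\D\Phi-\D'\Phi)\,d\nu\le\delta+2\|\D\Phi-\D'\Phi\|.$$
Lemma~\ref{lem:pad} for $m=r,r-1,\dots,\ell$ and the triangle inequality give $\E\|\D_c\Phi-\D_c^\ell\Phi\|\le3r/\sqrt N$.
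\end{proof}

\begin{corollary}\label{cor:final}
Suppose that a learner outputs $h$ with $\E\,\err_{\D_c}(h)\le1/5$. Let $h'$ be a random hypothesis whose law given $c$ depends only on $p_1,\dots,p_{r-1}$. Then the expected total variation distance between the laws of $h$ and $h'$ given $c$ is at least $3/10-3/\sqrt N$.
\end{corollary}
\begin{proof}
Condition on $h'$ and $p_1,\dots,p_{r-1}$, which leaves $p_r$ uniform. Apply Lemma~\ref{lem:pad} with $m=r$ and with $\Phi$ the 0-1 loss of $h'$. Since $\D_c^r\Phi=1/2$, we get $\E\,\err_{\D_c}(h')\ge1/2-3/\sqrt N$. Errors lie in $[0,1]$, so the claim follows.
\end{proof}

\subsubsection{The Hybrid Argument}
\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By Lemma~\ref{lem:ldim} and Theorem~\ref{thm:upper}, only items 2 and 3 remain.

\emph{Robust shuffle protocols.} Let $\lambda=1/(100r)$. To \emph{dilute} a distribution, draw from it with probability $\lambda$ and otherwise output $z_*$. Run the protocol on diluted $\D_c$, which is labeled by $c$. Its accuracy parameter is $\lambda/10$, so $\err_{\D_c}(h)\le1/10$ with probability at least $9/10$. Hence $\E\,\err_{\D_c}(h)\le1/5$.

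For $0\le\ell\le r-1$, let $H_\ell$ be the execution in which each round $m\le\ell$ uses diluted $\D_c^m$ and the later rounds use diluted $\D_c$. Then $H_0$ is the real execution, and the law of $H_{r-1}$ depends only on $p_1,\dots,p_{r-1}$.

The executions $H_{\ell-1}$ and $H_\ell$ differ only in the inputs of round $\ell$, which has, say, $b_\ell$ users. Condition on $p_1,\dots,p_{\ell-1}$, the public randomness and the earlier transcript. This fixes the randomizer and leaves $p_\ell,\dots,p_r$ uniform. Let $M(z)$ be the union of the messages of one user holding $z$ and $\lceil b_\ell/2\rceil-1$ users holding $z_*$. By robustness, $M$ is $(1,\delta)$-private.

Give the two executions the same set of dummy users in this round. By Markov's inequality, at least half of the users are dummies, except with probability $2\lambda$. In that case, switch the other users from $\D_c$ to $\D_c^\ell$ one at a time. In each switch, the messages of the round are the union of $M(z)$, where $z$ is the switched example, and a multiset that is independent of it given $c$. By Corollary~\ref{cor:step}, each switch costs at most $\eta$ in expected total variation distance. Given $c$, the later rounds are the same post-processing in both executions. So $H_{\ell-1}$ and $H_\ell$ are at expected distance at most $2\lambda+b_\ell\eta$.

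Summing over the rounds and applying Corollary~\ref{cor:final},
$$\frac3{10}-\frac3{\sqrt N}\le2r\lambda+n\delta+\frac{6rn}{\sqrt N}\le\frac3{100}+\frac{6rn}{\sqrt N}.$$
Thus $9rn/\sqrt N\ge27/100$, and $n\ge\sqrt N/(40r)=2^{k/32}/(40r)$.

\emph{Local protocols.} Use the same hybrids without dilution, taking $M$ to be the randomizer of the switched user. The total distance is at most $n\eta$, and the same bound follows.

\emph{Pan-private algorithms.} Suppose that $n\le r-1$. Let $H_t$ be the execution in which the $m$-th example is drawn from $\D_c^m$ for $m\le t$ and from $\D_c$ for $m>t$. Let $M(z)$ be the state at time $t$ when the first $t-1$ examples are drawn from $\D_c^1,\dots,\D_c^{t-1}$ and the next is $z$. This map is a mixture of $(1,\delta)$-private maps, and it depends only on $p_1,\dots,p_{t-1}$. By Corollary~\ref{cor:step}, the outputs of $H_{t-1}$ and $H_t$ are at expected distance at most $\eta$. The law of $H_n$ does not depend on $p_r$. So Corollary~\ref{cor:final} gives $3/10\le1/100+6r^2/\sqrt N$, which is false when $\sqrt N\ge25r^2$.
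\end{proof}

\begin{thebibliography}{99}
\bibitem{ABGIP} A.~Aamand, F.~Boninsegna, A.~Gentle, J.~Imola, and R.~Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{AJM} K.~Amin, M.~Joseph, and J.~Mao. Pan-private uniformity testing. In \emph{COLT}, 2020.
\bibitem{BC} V.~Balcer and A.~Cheu. Separating local \& shuffled differential privacy via histograms. In \emph{ITC}, 2020.
\bibitem{BCJM} V.~Balcer, A.~Cheu, M.~Joseph, and J.~Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021.
\bibitem{BS} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. In \emph{STOC}, 2015.
\bibitem{BHNS} A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020.
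\bibitem{BNSrep} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of private learners. In \emph{ITCS}, 2013.
\bibitem{BNSchoose} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.
\bibitem{BD} S.~Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.
\bibitem{BLM} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem{BNSheavy} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.
\bibitem{CSUZZ} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem{CU} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
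\bibitem{DF} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DNPRY} C.~Dwork, M.~Naor, T.~Pitassi, G.~Rothblum, and S.~Yekhanin. Pan-private streaming algorithms. In \emph{ICS}, 2010.
\bibitem{EFMRTT} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 44(6), 2015.
\bibitem{GKMP} B.~Ghazi, R.~Kumar, P.~Manurangsi, and R.~Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In \emph{ICML}, 2020.
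\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.
\bibitem{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem{LN} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, second edition, 1997.
\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. In \emph{FOCS}, 1987.
\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{NY} K.~Nissim and C.~Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. arXiv:2103.15690, 2021.
\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 22(11), 1979.
\bibitem{ST} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
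\bibitem{Valiant} L.~Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.
\bibitem{Yan} C.~Yan. An \~Optimal differentially private PAC learner for concept classes with VC dimension 1. arXiv:2505.06581, 2025.
\end{thebibliography}

\end{document}
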